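# THE OPTIMAL MEMORY–APPROXIMATION TRADEOFF FOR TWO-ROUND EUCLIDEAN FAIR k-CENTER WITH OUTLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-round algorithms for fair k-center with outliers have either a large approximation ratio or a memory bound exponential in the dimension. We determine the memory needed in Euclidean space of unrestricted dimension, for randomized protocols on arbitrarily partitioned data with fixed numbers of centers, groups and outliers. The tradeoff has infinitely many steps, located at explicit ratios

$$\beta_0=2\sqrt2>\beta_1\approx2.668>\beta_2\approx2.629>\cdots\ \longrightarrow\ \beta_\infty=\sqrt{4+2\sqrt2}\approx2.613 .$$

For a ratio strictly between $\beta_t$ and $\beta_{t-1}$, memory $n^{(t+1)/(t+2)}$ per machine is sufficient and necessary, up to logarithmic factors. Above $\beta_0$ the exponent is $1/2$, and below $\beta_\infty$ it is $1$. The lower bounds use suitably large constant numbers of centers and groups, and they allow arbitrary messages. The algorithms respect all quotas and the outlier budget, need no radius estimate, and run in polynomial time for fixed $k$. Without quotas, strongly sublinear memory achieves every ratio above $\sqrt{3+\sqrt5}\approx2.288$, whereas ratios below $\sqrt5\approx2.236$ require nearly linear memory.

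## 1 INTRODUCTION

The k-center problem with outliers asks for $k$ input points that cover all but $z$ points within the smallest possible radius (Charikar et al., 2001). Its fair version also limits the number of centers taken from each of $g$ groups (Kleindessner et al., 2019; Yuan et al., 2023). On large datasets, both problems are commonly solved in two MapReduce rounds: every worker sends one summary, and a coordinator selects the centers.

Two kinds of guarantee are known. Ceccarello et al. (2019; 2023) obtain ratio $3+\varepsilon$ with summaries exponential in the doubling dimension. Anonymous (2027) avoids the dimension by keeping $z+1$ witnesses near each discarded point, and obtains ratios $6+\varepsilon$ without quotas and $11+\varepsilon$ with them. This leaves open how accurate a two-round algorithm can be on high-dimensional Euclidean data, and how much memory each level of accuracy costs.

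We answer both questions for the fair problem. The summaries above do not grow with $n$, so they lead to memory of order $\sqrt n$. We show that the best ratio attainable with such summaries is $2\sqrt2$, in the limit. However, this is not the limit of two-round computation. Better ratios become available at memory $n^{2/3}$, again at $n^{3/4}$, and so on.

Our contributions are the following. All concern Euclidean inputs, arbitrary partitions and success probability $2/3$.

- **Fair algorithms (Theorem 10).** Every fixed ratio above $\beta_t$ is achievable with $O(n^{(t+1)/(t+2)}\log n)$ records per machine. The hidden factor is polynomial in $k,g,z$ and independent of the dimension and the aspect ratio.
- **Matching lower bounds (Theorem 13).** Every ratio below $\beta_{t-1}$ requires $\Omega(n^{(t+1)/(t+2)}/\log^2n)$ records, and every ratio below $\beta_\infty$ requires $\Omega(n/\log^2 n)$. These bounds hold for suitable constants $k,g$, for $z=0$, and with unlimited computation.
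- **The problem without quotas (Theorems 6 and 14).** The threshold ratio for memory $n^{1-\Omega(1)}$ lies in $[\sqrt5,\sqrt{3+\sqrt5}\,]$. It equals the upper endpoint if the selected input points are compared with the best $k$ centers anywhere in space.

Our coordinator uses exhaustive search, so its running time is polynomial only for fixed $k$.

The algorithms combine two kinds of information about discarded points. A multilevel witness rule limits *how far* they can lie outside a tentative solution. A uniform sample limits *how many* lie outside it. The coordinator never sees these few points, but a center drawn from a large, well-spread set of candidates is unlikely to lie directly opposite any of them.

### 1.1 RELATED WORKS

**DISTRIBUTED k-CENTER.** Malkomes et al. (2015) give two-round ratios 4 without outliers and 13 with outliers. In general metrics, Chiplunkar et al. (2020) show that workers that forward input points must forward a constant fraction of them to beat 4. Ratios such as ours therefore need geometric assumptions in that model.

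**HIGH-DIMENSIONAL SUMMARIES.** Agarwal & Sharathkumar (2015) identify $\sqrt2$ as the threshold for streaming coresets for one enclosing ball; see also Halldórsson et al. (2025). Their lower bound hides a point among nearly orthogonal ones, and our gadgets use this device. Lin et al. (2026) use $\sqrt2$-separated sets for one-pass Euclidean fair k-center without outliers. They obtain ratio $1+2\sqrt2+\varepsilon\approx3.828$ in time exponential in $k$.

**BORROWED TECHNIQUES.** The bottom level of our witness rule and the separate same-group candidates follow Anonymous (2027), which builds on McCutchen & Khuller (2008). Losing a factor $k$ per level by pigeonholing appears in Fabiański et al. (2019) and in the k-center coresets of Bourneuf & Pilipczuk (2025). Bounding violations by a sample is in the style of Clarkson (1995). Lemma 4 uses Maurey's averaging argument (Pisier, 1981).

## 2 PRELIMINARY

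The input $P$ consists of more than $z$ and at most $n$ records. Each has a location in $\mathbb R^d$ and belongs to one of the groups $G_1,\dots,G_g$. Locations may coincide. We write $|x-y|$ for Euclidean distance and $B(c,r)$ for a closed ball.

**FAIR k-CENTER WITH OUTLIERS (FkCO).** Given quotas $k_\ell\ge0$ with sum $k$, choose $C,O\subseteq P$ with $|C\cap G_\ell|\le k_\ell$ and $|O|\le z$ to minimize $\max_{p\in P\setminus O}d(p,C)$. Denote the optimum by $r^*$. The case $g=1$ is kCO. Let $r^\circ\le r^*$ be the optimum when the $k$ centers may be arbitrary points of $\mathbb R^d$.

**DISTRIBUTED MODEL.** A protocol chooses the number $m\le n$ of workers. An adversary then gives each worker at most $N=\lceil n/m\rceil$ records. Each worker sends one nonempty message, which depends on its records, the parameters and shared randomness. On every input, the coordinator must return a feasible solution of the claimed ratio with probability at least $2/3$.

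The *load* is the larger of $N$ and the worst-case total message length, measured in records. Arbitrary bit strings are charged in units of the bit length of a record. Our algorithms need working memory proportional to their load.

**VARIANCE.** For a finite multiset $X$ with mean $a$, let $\operatorname{Var}X=\mathbb E_{x\in X}|x-a|^2$. For every point $y$,

$$\mathbb E_{x\in X}|x-y|^2=|a-y|^2+\operatorname{Var}X,\qquad \mathbb E_{x,x'\in X}|x-x'|^2=2\operatorname{Var}X.\tag{1}$$

Throughout, $\delta\le1/4$ is a small constant with $1/\delta$ an integer. We put $\Gamma=2/\delta$ and $\kappa=4/\delta^2$.

## 3 k-CENTER WITH OUTLIERS IN TWO ROUNDS

### 3.1 THE TWO-STAGE ALGORITHM

The local procedure discards a point if it has enough witnesses at any one of several distances. More distant witnesses must be more numerous.

> **Algorithm 1: LADDER**
>
> **Input:** Records $Q$; levels $0=u_0<u_1<\dots<u_{L+1}$ with $(1-\delta)u_{L+1}>1$; positive integers $\nu_0\le\dots\le\nu_L$.
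>
> A *scan at scale $\lambda$* starts with $S=\varnothing$ and processes $Q$ in a fixed order. It *rejects $p$ at level $j\in\{0,\dots,L\}$* if
> $$|S\cap B(p,\lambda\sqrt{2u_{j+1}})|\ge\nu_j .$$
> If no level rejects $p$, it adds $p$ to $S$.
>
> **Output:** The smallest $\lambda\in\{0\}\cup\{|p-q|/\sqrt{2u_j}:p,q\in Q,\ j\ge1\}$ whose scan keeps at most $z+k\Gamma\nu_L$ records, together with the resulting set $S$.

A *virtual center* is the mean of $\kappa$ points received by the coordinator, with repetitions allowed.

> **Algorithm 2: RANDOMWITNESS**
>
> **Parallel stage.** Worker $i$ processes its records $P_i$ as follows.
>
> 1. Send the output $(\lambda_i,S_i)$ of LADDER with $L=2/\delta$, $u_j=j\delta$ and $\nu_j=(z+1)\Lambda^j$, where $\Lambda=20k\Gamma m$.
> 2. Sample each record independently with probability $\pi=\min\{1,(2z+8\kappa k\ln n+24)/m\}$. Send the sample $A_i$, replacing it by $\varnothing$ if its size exceeds $2\pi N+\log_2(20m)$.
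>
> **Coordinator stage.** Let $V=\bigcup_i(S_i\cup A_i)$.
>
> 3. Find the smallest $R\ge\max_i\lambda_i$ for which a set $Z$ of at most $k$ virtual centers leaves at most $z$ points in $O=\{p\in V:d(p,Z)>R\}$. Remove from $Z$ every $c$ with $V\cap B(c,R)=\varnothing$.
> 4. For $c\in Z$, call $(i,j)$ *rich* if $1\le j\le L$ and $|S_i\cap B(c,R)|\ge\nu_j/(2k)$. Choose a rich pair maximizing $u_j\lambda_i^2$, and draw $q_c$ uniformly from $S_i\cap B(c,R)$. If no pair is rich, take any $q_c\in V\cap B(c,R)$.
> 5. Return $C=\{q_c:c\in Z\}$ and $O$.

### 3.2 THEORETICAL ANALYSIS

We begin with two properties that hold for every choice of LADDER parameters.

**Lemma 1.** *Let $S$ be the set kept by a scan at scale $\lambda$.*

*(a) If $1\le j\le L+1$ and $X\subseteq S$ has $|X|\ge\Gamma\nu_{j-1}$, then $\operatorname{Var}X\ge(1-\delta)u_j\lambda^2$.*

*(b) If $k$ balls of radius $r$ cover all but $z$ records of $Q$, then LADDER returns a scale at most $r$.*

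*Proof.* Each point of $X$ has fewer than $\nu_{j-1}$ earlier points of $X$ within distance $\lambda\sqrt{2u_j}$. Hence at most $2\nu_{j-1}|X|\le\delta|X|^2$ ordered pairs are this close, including diagonal pairs. Part (a) follows from (1).

For (b), scan at scale $r$. If $r>0$, each covering ball contains fewer than $\Gamma\nu_L$ kept points, since otherwise their variance would exceed $r^2$ by (a). If $r=0$, each contains at most $\nu_0$ kept points. In both cases the scan meets the size limit. The scan at the largest listed scale not exceeding $r$ makes identical decisions. □

**Lemma 2.** *Let $S$ be kept at scale $\lambda$, let $1\le j\le L$, and let $0\le w\le\min\{D^2,(1-\delta)u_j\lambda^2\}$. If $|p-c|\le s$, then fewer than $\Gamma\nu_{j-1}$ points $q\in S\cap B(c,D)$ satisfy*

$$|q-p|^2>D^2+s^2+2s\sqrt{D^2-w}.$$

*Proof.* Otherwise the set $X$ of these points has variance at least $w$. By (1), its mean $a$ satisfies $|a-c|^2\le D^2-w$. Then

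$$\mathbb E_{q\in X}|q-p|^2=\mathbb E_{q\in X}|q-c|^2+|c-p|^2+2\langle a-c,c-p\rangle\le D^2+s^2+2s\sqrt{D^2-w},$$

a contradiction. □

The next lemma locates the points discarded in Step 1.

**Lemma 3.** *Run Step 1 with any $\Lambda\ge2k\Gamma$. Suppose that $R\ge\lambda_i$, $|Z|\le k$, and all but $z$ points of $S_i$ are within $R$ of $Z$. Let $p\in P_i$ be rejected at level $j$, and put $w=(1-\delta)u_j\lambda_i^2$. Then $w\le R^2$, and some $c\in Z$ satisfies*

$$|p-c|\le\sqrt{R^2-w}+\sqrt{w+6\delta R^2}\le\sqrt2(1+3\delta)R .$$

*If $j\ge1$, then $(i,j)$ is rich for this $c$.*

*Proof.* Consider $\nu_j$ witnesses that caused the rejection. At most $z$ are uncovered. If $j=0$, let $X$ consist of one witness lying in some ball $B(c,R)$, $c\in Z$. If $j\ge1$, some such ball contains a set $X$ of at least $\nu_j/(2k)\ge\Gamma\nu_{j-1}$ witnesses. In both cases $\operatorname{Var}X\ge w$.

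Let $a$ be the mean of $X$. By (1) and $u_j\le2$,

$$|a-c|^2\le R^2-w,\qquad |a-p|^2\le2u_{j+1}\lambda_i^2-w=w+2\delta(1+u_j)\lambda_i^2\le w+6\delta R^2.$$

Apply the triangle inequality, followed by Cauchy–Schwarz. □

**Lemma 4.** *If $Y\subseteq B(c^*,2r)$ is a nonempty set of received points, then some virtual center $c$ satisfies $|c-y|\le|c^*-y|+\delta r$ for all $y\in Y$.*

*Proof.* Let $c'$ be the projection of $c^*$ onto the convex hull of $Y$. Then $|c'-y|\le|c^*-y|$ for all $y\in Y$. Draw $\kappa$ independent points from a distribution on $Y$ with mean $c'$. Their mean $c$ has $\mathbb E|c-c'|^2\le4r^2/\kappa=\delta^2r^2$, so some outcome has $|c-c'|\le\delta r$. □

Call a point of $P\setminus V$ *stray* if it is farther than $R$ from $Z$.

**Lemma 5.** *With probability at least $0.9$, the following holds simultaneously for all $R$ and all sets $Z$ of at most $k$ means of $\kappa$ input points. If at most $z$ points of $V$ are farther than $R$ from $Z$, then there are fewer than $m$ stray points.*

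*Proof.* The size $X$ of a worker's sample satisfies $\mathbb E\,2^X\le e^{\pi N}$. By Markov's inequality and a union bound, some sample is discarded with probability at most $1/20$.

Now consider the samples before discarding. The claim is immediate if $\pi=1$ or $|P|<m$. Otherwise fix $Z$ and $m$ input points farthest from it. The number of these points that are sampled has mean $\mu=2z+8\kappa k\ln n+24$. By the Chernoff bound, it is at most $z$ with probability at most $e^{-\mu/8}\le n^{-\kappa k}/20$.

There are at most $n^{\kappa k}$ sets $Z$. So with probability at least $0.95$, every $Z$ has $z+1$ sampled points among its $m$ farthest. Any radius leaving $m$ points uncovered then leaves $z+1$ sampled points uncovered. □

**Theorem 6.** *For every fixed $\varepsilon>0$, Euclidean kCO has a two-round protocol that returns a solution of cost at most $(\sqrt{3+\sqrt5}+\varepsilon)r^\circ$ with probability at least $0.8$. Its load is $\operatorname{poly}(k,z)\,n^{1-\Omega(\varepsilon^2)}\log n$.*

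*Proof.* Lemma 1 gives $\lambda_i\le r^\circ$. Applying Lemma 4 to each optimal ball that meets $V$ gives $R\le(1+\delta)r^\circ$. Condition on the event of Lemma 5. Every point within $R$ of $Z$ is within $2R$ of $C$, so only the stray points remain. They are determined before the draws in Step 4.

For a stray point $p\in P_i$, take $j,w,c$ from Lemma 3. If $j=0$, then $|p-q_c|\le(2+\sqrt{6\delta})R$.

If $j\ge1$, the pair $(i',j')$ chosen for $c$ satisfies $(1-\delta)u_{j'}\lambda_{i'}^2\ge w$. Write $h=\sqrt{R^2-w}$ and $\rho=\sqrt w$, and apply Lemma 2 to $S_{i'}$ with $D=R$. Except with probability $2k\Gamma/\Lambda=1/(10m)$,

$$|p-q_c|^2\le R^2+(h+\rho)^2+2h(h+\rho)+O(\sqrt\delta)R^2=4h^2+4h\rho+2\rho^2+O(\sqrt\delta)R^2.$$

The quadratic form has largest eigenvalue $3+\sqrt5$, and $h^2+\rho^2=R^2$. A union bound over the stray points proves the cost bound for a suitable $\delta=\Theta(\varepsilon^2)$.

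The total communication is $\operatorname{poly}(k,z)\,(m^{L+1}+(n/m+m)\log n)$. Take $m=\lceil n^{1/(L+2)}\rceil$. □

## 4 EXTENSION TO FAIR CENTER SELECTION

### 4.1 ALGORITHMIC FRAMEWORK

With quotas, an optimal center must be replaced by a witness from its own group. We choose the levels so that Lemma 2 gives the same ratio at every level. For $\beta\ge\beta_\infty=\sqrt{4+2\sqrt2}$, put $v_0=0$ and, as long as $v_j\le1$, define

$$v_{j+1}=f_\beta(v_j),\qquad f_\beta(v)=\tfrac12\Big(v+\big(\sqrt{\beta^2-v}-\sqrt2\big)^2\Big).$$

Rearranging gives

$$\big(\sqrt{2v_{j+1}-v_j}+\sqrt2\big)^2+v_j=\beta^2.\tag{2}$$

**Lemma 7.** *There is a strictly decreasing sequence $\beta_0=2\sqrt2,\beta_1,\dots$ with limit $\beta_\infty$ such that $\beta=\beta_t$ gives $0=v_0<v_1<\dots<v_{t+1}=1$.*

*Proof.* We have $f_\beta(v)=1+\beta^2/2-\sqrt{2(\beta^2-v)}$. For $\beta\ge\beta_\infty$ and $v\in[0,1]$, this is continuous and strictly increasing in both arguments. Also $f_\beta(v)>v$ exactly when $\beta^2>(\sqrt2+\sqrt v)^2+v$. This holds throughout the range, except for equality at $(\beta,v)=(\beta_\infty,1)$.

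At $\beta_0$ we have $v_1=1$. Given $\beta_{t-1}$, the quantity $v_{t+1}$ is continuous and strictly increasing on $[\beta_\infty,\beta_{t-1}]$. It is below 1 at the left endpoint and above 1 at the right. Let $\beta_t$ be the unique crossing.

If the limit of the $\beta_t$ exceeded $\beta_\infty$, the iterates at that limit would stay in $[0,1]$ while increasing by at least a fixed positive amount at each step. This is impossible. □

Fix $t\ge0$, and let $v_0,\dots,v_{t+1}$ be the sequence for $\beta_t$.

> **Algorithm 3: FAIRRANDOMWITNESS**
>
> **Parallel stage.** Worker $i$ does the following.
>
> 1. Perform Steps 1–2 of Algorithm 2, using the smaller value $\Lambda=2k\Gamma$.
> 2. For each group $\ell$, send the output $(\lambda_{i\ell},T_{i\ell})$ of LADDER on $P_i\cap G_\ell$ with $L=t$, $u_j=(1+2\delta)v_j$ and $\nu_j=(10\Gamma m)^j$.
>
> **Coordinator stage.** Let $V=\bigcup_i(S_i\cup A_i)$. Group $\ell$ *supports* $c$ at radius $R$ if, for some $i$ and $0\le j\le t$, the set
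> $$W=T_{i\ell}\cap B(c,D),\qquad D=\lambda_{i\ell}\sqrt{2(1+2\delta)v_{j+1}}+\delta R,$$
> has at least $(10\Gamma m)^j$ points.
>
> 3. Find the smallest $R$, no less than any received scale, for which a list $Z$ of virtual centers with group labels satisfies three conditions: each center is supported by its group; label $\ell$ occurs at most $k_\ell$ times; and $O=\{p\in V:d(p,Z)>R\}$ has at most $z$ points.
> 4. For each $c\in Z$, fix a supporting set $W$ and draw $q_c$ uniformly from it. Return $C=\{q_c:c\in Z\}$ and $O$.

### 4.2 STAGE 1: CANDIDATES FOR THE OPTIMAL CENTERS

**Lemma 8.** *Algorithm 3 finds $R\le(1+\delta)r^*$.*

*Proof.* All scales are at most $r^*$ by Lemma 1. Let $c^*\in P_i\cap G_\ell$ be an optimal center. For some $j$, there are $(10\Gamma m)^j$ points of $T_{i\ell}$ within distance $\lambda_{i\ell}\sqrt{2(1+2\delta)v_{j+1}}\le2r^*$ of $c^*$. If $c^*$ was rejected, these are its witnesses. If it was kept, take $j=0$ and $c^*$ itself.

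Apply Lemma 4 to these points together with $V\cap B(c^*,r^*)$. At radius $(1+\delta)r^*$, the resulting virtual center is supported by group $\ell$ and covers $V\cap B(c^*,r^*)$. Doing this for every optimal center gives a valid list. □

### 4.3 STAGE 2: RANDOM CENTER SELECTION

**Lemma 9.** *For every $c\in Z$, we have $|q_c-c|\le(\sqrt2+O(\delta))R$. For any fixed $p$ with $|p-c|\le\sqrt2(1+3\delta)R$, with probability at least $1-1/(10m)$,*

$$|p-q_c|\le(\beta_t+O(\sqrt\delta))R.$$

*Proof.* Let $j$, $D$ and $\lambda=\lambda_{i\ell}\le R$ describe the supporting set. Since $v_{j+1}\le1$,

$$D^2\le2v_{j+1}\lambda^2+8\delta R^2,$$

which proves the first claim. If $j=0$, the second follows from the triangle inequality and $\sqrt{2v_1}+\sqrt2=\beta_t$.

If $j\ge1$, apply Lemma 2 with $w=v_j\lambda^2$. This is permitted because $(1-\delta)(1+2\delta)\ge1$ and $w\le D^2$. Moreover,

$$D^2-w\le(2v_{j+1}-v_j+8\delta)R^2 .$$

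Thus all but a fraction $\Gamma\nu_{j-1}/\nu_j=1/(10m)$ of the points $q\in W$ satisfy

$$|p-q|^2\le\Big(2v_{j+1}+2+2\sqrt2\sqrt{2v_{j+1}-v_j}+O(\sqrt\delta)\Big)R^2 .$$

By (2), the right side is $(\beta_t^2+O(\sqrt\delta))R^2$. □

### 4.4 CORRECTNESS OF ALGORITHM 3

**Theorem 10.** *Fix $t\ge0$ and $\beta>\beta_t$. Euclidean FkCO has a two-round protocol with ratio $\beta$, success probability at least $0.8$, and load*

$$\operatorname{poly}(k,g,z)\;n^{(t+1)/(t+2)}\log n.$$

*It respects the quotas and the outlier budget exactly, and runs in polynomial time for fixed $k$.*

*Proof.* Step 3 guarantees feasibility. Condition on the event of Lemma 5. By Lemma 9, every point within $R$ of $Z$ is within $(1+\sqrt2+O(\delta))R$ of $C$, and $1+\sqrt2<\beta_\infty$.

Every other point of $P\setminus O$ is stray. There are fewer than $m$ of these, and they are determined before Step 4. Lemma 3 places each within $\sqrt2(1+3\delta)R$ of $Z$. By Lemma 9 and a union bound, all are within $(\beta_t+O(\sqrt\delta))R$ of $C$ with probability at least $0.9$. Lemma 8 gives ratio $\beta$ when $\delta$ is small enough.

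Each worker sends $\operatorname{poly}(k,g,z)\,(m^t+(1+N/m)\log n)$ records. Taking $m=\lceil n^{1/(t+2)}\rceil$ gives the stated load. The coordinator enumerates at most $n^{O(\kappa k)}g^k$ lists, one at a time, and computes the least admissible radius for each. □

## 5 LOWER BOUNDS

### 5.1 HIDING A BAD GADGET

Our instances have $z=0$ and consist of a constant number $J$ of *gadgets*. Each lies in a ball of radius 3, and the centers of these balls are spaced 10 apart on a line. A gadget contains $O(1)$ fixed records and several *pieces*.

A piece is a list of *slots* $a+Ux_1,\dots,a+Ux_M$ with a common group label. The template $x_1,\dots,x_M$ is fixed, $U$ is a linear isometry, and the anchor $a$ lies in the gadget's ball. Each piece has one *special* slot. The special indices are independent and uniform. Anchors, isometries and fixed records may depend on all of them.

Each ordinary slot independently holds a record with probability $1/2$. Whether a special slot holds a record is determined by whether its gadget is *good* or *bad*. In world $\gamma\in[J]$, only gadget $\gamma$ is bad. In world 0, all are good.

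The construction has *gap $\bar\beta$* if the following conditions hold.

- In every world $\gamma\ge1$, the optimum is at most 1.
- There is a rule by which every center set *marks* at most $J/4$ gadgets, depending only on its number of centers of each group in each gadget. In world $\gamma\ge1$, every feasible solution of cost below $\bar\beta$ marks $\gamma$.

**Lemma 11.** *Suppose that a construction with gap $\bar\beta$ has at most $m/2-1$ pieces, at most $N$ slots per piece, and at most $N$ fixed records. Suppose that the slot counts in each gadget satisfy $\sum 1/M\le\sigma$. For fixed $\beta<\bar\beta$ and large $n$, every protocol with ratio $\beta$ communicates $\Omega(m/\sigma)$ bits. This holds in dimension $O(\log n)$ with $O(\log n)$-bit coordinates.*

*Proof.* Let $T$ bound the total number of bits. Local inputs can be chosen independently, so the workers' maximum expected message lengths sum to at most $T$. At least $m/2$ workers therefore have expected message length at most $s=2T/m$ on every local input. Give each piece to a different such worker, and give the fixed records to one more.

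*Embedding.* Let $\Pi$ be a matrix with $d=O(\log n)$ rows and independent $\mathcal N(0,1/d)$ entries, and let $\xi\sim\mathcal N(0,n^4I_d)$. Map each location $x$ to $\Pi x+\xi$. Clip coordinates to $[-n^3,n^3]$ and round them to multiples of $1/n$.

By the Gaussian Johnson–Lindenstrauss lemma (Indyk & Motwani, 1998), $O(\eta^{-2}\log n)$ rows preserve all distances among $2n$ fixed points within factors $1\pm\eta$, with probability at least $0.995$. Our distances are $O(1)$, clipping has vanishing probability, and rounding errors tend to zero. So with probability at least $0.99$, all distances change by at most a prescribed constant $\epsilon$. Choose it so that $\beta(1+\epsilon)<\bar\beta-\epsilon$.

Declare that nothing is marked if the embedding fails. In world $\gamma$, the output marks $\gamma$ with probability at least $2/3-0.01$. Some $\gamma$ is marked in world 0 with probability at most $1/4$. Fix this $\gamma$. The two probabilities differ by at least $0.4$.

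*One worker.* Let $\mathsf h^2(\mu,\mu')=1-\sum_x\sqrt{\mu(x)\mu'(x)}$ be squared Hellinger distance. We use three standard facts (Bar-Yossef et al., 2004):

1. It is subadditive over product distributions.
2. Total variation distance is at most $\sqrt2\,\mathsf h$.
3. For a uniform bit $X$, the laws of $Y$ given $X=0$ and given $X=1$ have $\mathsf h^2\le I(X;Y)$.

Fix the protocol's coins and the list $\Phi$ of a piece's embedded slots. Take all $M$ occupancy bits independent and uniform. Let $\Delta(\Phi,j)$ be the squared Hellinger distance between the message laws for the two values of bit $j$. By fact 3 and independence, $\sum_j\Delta(\Phi,j)$ is at most the entropy of the message. This is at most twice its expected length.

Let $j^*$ be the special index, and let $\Phi'$ be the list obtained by replacing the anchor $a$ with 0. Conditional on all special indices, $\Pi U$ is a Gaussian matrix whose law does not depend on them. Hence $\Phi'$ is independent of $j^*$.

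Conditional also on $\Pi$, the laws of $\Pi a+\xi$ and $\xi$ have total variation distance at most $|\Pi a|/n^2$. Thus $(\Phi,j^*)$ and $(\Phi',j^*)$ are at distance $O(n^{-2})$. Averaging over the coins as well,

$$\mathbb E\,\Delta(\Phi,j^*)\le 2s/M+O(n^{-2}).$$

*All workers.* Given the coins, special indices and embedding, the messages are independent. Worlds 0 and $\gamma$ differ only in the special bits of gadget $\gamma$. Facts 1 and 2 and Jensen's inequality give

$$0.4\le\sqrt{2\big(2s\sigma+O(1/n)\big)}.$$

Hence $s=\Omega(1/\sigma)$. □

### 5.2 THE FAIR GADGET

A *star* with anchor $a$, radius $\rho$ and special unit direction $e$ is a piece whose special slot is $a+\rho e$. Its other slots are $a+\rho f$, each for a fresh unit vector $f$ orthogonal to everything else in the construction. Its template is a scaled standard basis.

Fix $t\ge1$ and $F\ge2$. Let $0=v_0<\dots<v_t=1$ be the sequence for $\bar\beta=\beta_{t-1}$, and put $\ell_j=\sqrt{2v_j-v_{j-1}}$.

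Embed a complete $F$-ary tree of height $t$ with its root at 0. All edges are mutually orthogonal, and an edge from height $j$ to height $j-1$ has squared length $v_j-v_{j-1}$. A leaf therefore has squared distance $v_j$ from its ancestor at height $j$.

Let $c$ be a uniformly chosen leaf, with ancestors $a_1,\dots,a_t$. A *side node* of level $j$ is a child $x$ of $a_j$ that is not on the path to $c$. It satisfies $|c-x|=\ell_j$. Define

$$e_x=(c-x)/\ell_j,\qquad p_x=c+\sqrt2\,e_x,\qquad y_j=c+(c-a_j)/\sqrt{v_j}.$$

The gadget has the following pieces. Every star has $F^{t+1}$ slots.

| Group | Piece | Special slot | Occupied when |
|---|---|---|---|
| red | the $F^t$ leaves | $c$ | good |
| green | star with anchor $-c$, radius 1, direction $c$ | $0$ | good |
| gray | for each side node $x$, star with anchor $c+e_x/\sqrt2$, radius $1/\sqrt2$, direction $e_x$ | $p_x$ | bad |

Its fixed records are a green record at $-c$ and blue records at $0,c,y_1,\dots,y_t$.

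Use $J=4(t+2)$ translated gadgets. Each has its own red group, with quota 1. The green, blue and gray groups are shared, with quotas $2J$, $t+2$ and $0$. Thus $k=13(t+2)$ and $g=4t+11$.

**Lemma 12.** *This construction has gap $\beta_{t-1}$.*

*Proof.* For a side node $x$ of level $j$, orthogonality gives

$$\langle c,e_x\rangle=\langle c-a_j,e_x\rangle=v_j/\ell_j\ge\sqrt{v_j/2}.\tag{3}$$

In a good gadget, select the red record $c$ and the green records $0$ and $-c$. Within radius 1, the point 0 covers the leaves, $-c$ covers the green star, and $c$ covers the ordinary gray slots and all $y_j$.

In the bad gadget, select $-c$ and its $t+2$ blue records. The only additional records to cover are the $p_x$, and (3) gives

$$|p_x-y_j|^2=3-2\sqrt2\,\langle c-a_j,e_x\rangle/\sqrt{v_j}\le1.$$

So the optimum is at most 1.

Say that a center set marks a gadget if it has at most $t+2$ blue centers in total and one of them lies in that gadget. It marks at most $J/4$ gadgets.

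Consider a feasible solution that does not mark the bad gadget. Centers in other gadgets are at distance at least 4 from it. Since $\sqrt{v_1}=(\bar\beta-\sqrt2)/\sqrt2>1/2$, equation (3) gives

$$|p_x+c|^2=6+4\sqrt2\langle c,e_x\rangle\ge6+4\sqrt{v_1}>8\ge\bar\beta^2 .$$

Thus $-c$ is too far from every $p_x$, and the ordinary green slots are farther still. The green record at 0 and the red record at $c$ are absent.

The only remaining possible center is one red leaf $q\ne c$. It lies in the subtree of some side node $x$, say of level $j$. The vector $q-x$ is orthogonal to $e_x$ and has squared length $v_{j-1}$. By (2),

$$|q-p_x|^2=(\ell_j+\sqrt2)^2+v_{j-1}=\bar\beta^2.$$

The solution therefore has cost at least $\bar\beta$. □

### 5.3 THE LOAD BOUNDS

The following theorems hold for $z=0$, in dimension $O(\log n)$, with records of $O(\log^2n)$ bits.

**Theorem 13.** *Consider a randomized two-round protocol for Euclidean FkCO with fixed ratio $\beta$.*

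*(a) If $t\ge1$ and $\beta<\beta_{t-1}$, its load is $\Omega(n^{(t+1)/(t+2)}/\log^2n)$ for $k=13(t+2)$ and $g=4t+11$.*

*(b) If $\beta<\beta_\infty$, its load is $\Omega(n/\log^2n)$ for $k=39$ and $g=15$.*

*Proof.* For (a), take $F=\lfloor c_t\min\{m,N^{1/(t+1)}\}\rfloor$ with a sufficiently small constant $c_t>0$. For large $F$, the construction meets the size conditions of Lemma 11. Each gadget has

$$\sum 1/M=F^{-t}+\big(t(F-1)+1\big)F^{-t-1}\le(t+1)F^{-t}.$$

The communication is therefore

$$\Omega\big(m\cdot\min\{m^t,N^{t/(t+1)}\}\big)\ \text{bits}.$$

For bounded $F$, this also holds because messages are nonempty.

If $N\ge n^{(t+1)/(t+2)}$, the load bound is immediate. Otherwise $mN\ge n$ implies that both $m^{t+1}$ and $mN^{t/(t+1)}$ are at least $n^{(t+1)/(t+2)}$. Dividing by the record length proves (a).

For (b), use the gadget with $t=1$, now with $N$ leaves and $N$ slots per star. Replace all its gray stars by one star with anchor $(1+1/\sqrt2)c$, radius $1/\sqrt2$ and direction $c$. Its special slot is $p=(1+\sqrt2)c$, which is within distance 1 of $y_1=2c$. So the optimum remains at most 1.

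Every leaf $q\ne c$ has $|q-p|^2=1+(1+\sqrt2)^2=\beta_\infty^2$. Every green record of the bad gadget is at distance at least $2+\sqrt2$ from $p$. Hence the gap is $\beta_\infty$.

There are only 36 pieces, and $\sigma=3/N$. Lemma 11 gives $\Omega(mN)=\Omega(n)$ bits. If $m$ or $N$ is too small for the construction, then it is bounded by a constant, and the load bound is immediate. □

Every protocol has load at least $\max\{N,\Omega(m/\log^2n)\}=\Omega(\sqrt n/\log n)$. Theorem 10 is therefore also tight for $t=0$, up to logarithmic factors.

**Theorem 14.** *For Euclidean kCO with $k=5$, every randomized two-round protocol with a fixed ratio below $\sqrt5$ has load $\Omega(n/\log^2n)$. The same holds below $\sqrt{3+\sqrt5}$ if the ratio is measured against $r^\circ$.*

*Proof.* Use four gadgets and $N$ slots per star, and fix a unit vector $e$. Each gadget has three stars of radius $1/\sqrt2$. Two have anchors $\pm e/\sqrt2$ and special slots $\pm\sqrt2e$, occupied when the gadget is bad. The third has anchor $e/\sqrt2$ and special slot 0, occupied when it is good.

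A good gadget is covered within radius 1 by the record at 0. A bad gadget is covered within radius 1 by the two records $\pm\sqrt2e$. Any single record of a bad gadget is at distance at least $\sqrt{(3/\sqrt2)^2+1/2}=\sqrt5$ from one of these two records.

A solution of cost below $\sqrt5$ must therefore put two centers in the bad gadget and one in each other gadget. Use this pattern as the marking rule, and apply Lemma 11 as in Theorem 13(b).

For the second claim, choose $h,\rho>0$ with $h^2+\rho^2=1$ and $(2h+\rho)^2+\rho^2=3+\sqrt5$. Omit the third star, and give the other two anchors $\pm he$, radius $\rho$ and directions $\pm e$. Add a fixed record $he+\rho f$ for a fresh direction $f$, so that no gadget is empty.

The origins of the good gadgets and the two anchors of the bad gadget show that $r^\circ\le1$. Include these five points among those preserved by the embedding. A single input center in the bad gadget has cost at least

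$$\min\big\{\sqrt{(2h+\rho)^2+\rho^2},\ 2(h+\rho)\big\}=\sqrt{3+\sqrt5},$$

and the same argument applies. □

## 6 CONCLUSION

Theorems 10 and 13 determine the memory exponent of randomized two-round Euclidean fair k-center with outliers, for sufficiently large constant $k$ and $g$, at every ratio other than the critical values $\beta_t$ and their limit. Summaries whose size is independent of $n$ can approach $2\sqrt2$ and cannot beat it. Sampling and random center selection reach every ratio above $\sqrt{4+2\sqrt2}$ with strongly sublinear memory.

We have not determined the behavior at the critical ratios, the deterministic tradeoff, or the tradeoff for a coordinator running in time polynomial in $k$. Without quotas, the gap between $\sqrt5$ and $\sqrt{3+\sqrt5}$ remains open when the benchmark must also use input points.
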